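# An Elementary Proof of the Regret Bounds Bridging Adversarial and Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $K$-armed bandit with horizon $T$, switch budget $S$ and variational budget $V$, Chen, Yang and Zhang show that the optimal regret has order $\min\{\sqrt{KST},(KV)^{1/3}T^{2/3}\}$ up to logarithmic factors. We give a short, self-contained proof of both their upper and lower bounds, with the same algorithm and better explicit constants. The upper bound needs no second-order expansion or variance estimate. The lower bound needs no information theory: it follows from one application of the inequality of arithmetic and geometric means. The original upper bound omits a condition on very small $V$. We identify this condition and prove that it is necessary.

## 1. Introduction

When the rewards of a bandit change over time, regret can be kept sublinear by restricting either the benchmark or the environment.

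- **Adversarial bandit.** The rewards are arbitrary, and the benchmark is an arm sequence with at most $S$ constant pieces. The regret is $\tilde O(\sqrt{KST})$ (Auer et al. 2002).
- **Nonstationary bandit.** The benchmark plays the best arm of every period, and the mean rewards have total variation at most $V$. The regret is $\tilde O((KV)^{1/3}T^{2/3})$ (Besbes et al. 2019).

Chen, Yang and Zhang (2022), hereafter CYZ, impose both restrictions. Their main result has two halves. Their Theorem 1 says that a tuned version of EXP3.S, called AE3, attains the smaller of the two rates. Their Theorem 2 says that no policy does better, apart from logarithms.

Their proof imports the potential estimate and the information-theoretic Lemma A.1 of Auer et al. (2002), as well as Theorem 3 of Besbes et al. (2019). We prove both halves without these results or any other result from the literature.

### 1.1. Our Results

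The simplification comes from two observations.

First, **the exploration term of EXP3.S cancels the curvature of its exponential update.** Only one arm receives a nonzero reward estimate in each period. If we bound the growth of its weight by $e^x-1\le x/(1-x)$, that weight cancels from the bound. The total weight is then controlled by the collected reward alone, on every sample path.

Second, **the product of the likelihoods of the standard hard instances does not depend on the policy.** The policy decides which instance each observation bears on, but every observation enters the product exactly once. The geometric mean of the likelihoods can therefore be computed exactly. The inequality of arithmetic and geometric means (AM–GM) turns it into a bound on the probability of finding the best arm.

Table 1 compares the arguments.

| Step | CYZ and the results they cite | This paper |
|---|---|---|
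| Growth of the weights | Second-order expansion, then a bound on the expected quadratic term | One pathwise inequality, (3) |
| Variational budget | Separate batched analysis of EXP3.S | The same bound, applied to one arm sequence |
| Hardness of finding the best arm | Reference instance, Kullback–Leibler (KL) chain rule, Pinsker's inequality, Jensen's inequality, estimate of a Bernoulli divergence | One product identity, (5), and AM–GM |
| Regimes of the lower bound | Two cases with rounded batch lengths | One construction |
| Upper constant, small $S$ | $4\sqrt{e-1}\approx5.24$ | $3$ |
| Lower constant | $(1-\sqrt{2\log(4/3)})/16\approx0.015$ | $1/16$ |

*Table 1. Ingredients and constants of the two proofs.*

The upper bound as printed in CYZ needs two corrections. It fails for very small $V$, and the algorithm and the theorem assign the threshold value of $S$ to different regimes. Section 3.1 shows that both corrections are unavoidable, so we recover the theorem in the whole range where it is true. The lower bound needs no correction.

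### 1.2. Related Literature

EXP3.S is due to Auer et al. (2002). We keep their method of following the weight of the comparator across its switches, which goes back to Herbster and Warmuth (1998), and we replace their estimate of the total weight. Loss-based variants of EXP3 have a shorter analysis than the original (Bubeck and Cesa-Bianchi 2012), but they are different algorithms and their analysis still bounds a second moment. Our cancellation resembles the implicit exploration analysis of Neu (2015), where an offset in a denominator absorbs a higher-order term. Here the offset is already in the sampling rule, and the estimator remains unbiased.

Approximating the dynamic oracle by a piecewise constant sequence is the approach of Besbes et al. (2019). Partitions adapted to the environment appear in Chen et al. (2019) and Suk and Kpotufe (2022). Our Lemma 2 is a simple instance of this idea, and we claim no novelty for it.

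Our hard instances are those of Auer et al. (2002), repeated over batches as in Besbes et al. (2019) and CYZ. The simplest earlier analyses of the basic instances that we know are those of Garivier et al. (2019), Slivkins (2019) and Lattimore and Szepesvári (2020). Each combines a decomposition of the KL divergence with the Pinsker or Bretagnolle–Huber inequality. The recent bounds of X. Zhang (2026), which cover small variational budgets, also use the standard change-of-measure method.

Our argument is related to these. AM–GM is a finite form of Gibbs' inequality, and in logarithmic form our bound is akin to the Fano-type inequalities of Gerchinovitz et al. (2020). Geometric means of several likelihoods go back to Matusita (1967). What we add is that the geometric mean can be evaluated here by counting, so that no divergence has to be defined, decomposed or converted into a probability. We have not seen this argument, or inequality (3), in earlier work.

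## 2. Problem Formulation

There are $K\ge2$ arms and $T$ periods. In period $t$ a policy chooses $A_t\in[K]$ using its past observations and an independent random seed. It then observes a reward $Y_t\in[0,1]$, drawn afresh from a distribution that depends only on $(t,A_t)$ and has mean $\mu_{t,A_t}$. The array $\mu$ is fixed in advance and lies in

$$\mathcal L(V)=\Big\{\mu\in[0,1]^{T\times K}:\ \sum_{t=1}^{T-1}\max_k|\mu_{t+1,k}-\mu_{t,k}|\le V\Big\}.$$

For $a\in[K]^T$, let $H(a)=1+\sum_{t<T}\mathbb I(a_t\ne a_{t+1})$. For a positive integer $S$, the worst-case regret against the *unified oracle* of CYZ is

$$R^\pi(T;S,V)=\sup\Big\{\max_{H(a)\le S}\sum_{t=1}^T\mu_{t,a_t}-\mathbb E\sum_{t=1}^T Y_t\Big\},$$

where the supremum is over environments with $\mu\in\mathcal L(V)$. This regret never exceeds $T$. With natural logarithms, we write

$$L=\log(KT),\qquad S^*=K^{-1/3}V^{2/3}T^{1/3},$$

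$$U=(KVL)^{1/3}T^{2/3},\qquad B=\min\{T,\sqrt{KT\log K}\}.$$

Thus $S^*$ is the threshold between the regimes and $U$ is the target rate for large $S$. The quantity $B$ is the usual rate of EXP3 against a fixed arm.

## 3. The Adaptive EXP3.S (AE3) Algorithm

**Algorithm 1 (EXP3.S with learning rate $\gamma$ and $\alpha=1/T$).** Start from $w_{1,k}=1$ for all $k$, and write $W_t=\sum_kw_{t,k}$. In period $t$:

1. Draw $A_t$ from the probabilities $p_{t,k}=(1-\gamma)w_{t,k}/W_t+\gamma/K$, and observe $Y_t$.
2. For every $k$, set $\hat X_{t,k}=\mathbb I(A_t=k)\,Y_t/p_{t,k}$ and

$$w_{t+1,k}=w_{t,k}\exp\Big(\frac{\gamma\hat X_{t,k}}K\Big)+\frac{e}{KT}W_t.\tag{1}$$

**Algorithm 2 (AE3).** Run Algorithm 1 with $\gamma=\gamma_V$ if $S>S^*$, and with $\gamma=\gamma_S$ if $S\le S^*$, where

$$\gamma_V=\min\Big\{1,\frac{\kappa U}T\Big\},\qquad \gamma_S=\min\Bigg\{1,\sqrt{\frac{K(SL+e)}{(e-1)T}}\Bigg\},$$

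and $\kappa=(4/(e-1)^2)^{1/3}\in(1,1.11)$. These are exactly the learning rates of CYZ.

### 3.1. Regret Analysis of Algorithm 2

The proofs for this section are in Appendix A.

**Theorem 1.** *Algorithm 1 satisfies the following bounds.*

*(a) If $\gamma=\gamma_V$ and $U\ge cB$ for some $c\in(0,1]$, then*

$$R(T;S,V)\le10c^{-2}\,(KV\log(KT))^{1/3}T^{2/3}.$$

*(b) If $\gamma=\gamma_S$ and $S\log(KT)\ge e$, then*

$$R(T;S,V)\le3\sqrt{KST\log(KT)}.$$

*In particular, (a) applies to AE3 when $S>S^*$, and (b) applies when $S\le S^*$.*

The assumption $KV\le T$ of CYZ is not needed. In (a) one may take $c=1$ whenever $V\ge\min\{1,\sqrt{K\log K/T}\}=B/T$, because then $U^3\ge(KT\log K)B\ge B^3$.

CYZ state (a) with no lower bound on $V$, which would give zero regret at $V=0$. The next result shows that our condition is the right one. It is not used in proving either theorem.

**Proposition 1.** *For all $S\ge1$, $V\ge0$ and $\gamma\in[0,1]$, Algorithm 1 satisfies*

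$$R(T;S,V)\ge\frac14\min\Big\{T,\frac{K\log K}{4\gamma}\Big\},$$

*where $1/0=\infty$.*

**Remark 1 (small $V$).** If $U\le B$ and $\gamma=\gamma_V$, Proposition 1 gives $R\ge\frac14\min\{T,B^2/(5U)\}\ge B/20$. Hence the bound $R\le\bar CU$ of CYZ, with $\bar C\ge1$, can hold only if $U\ge B/(20\bar C)$. Part (a) therefore gives an absolute constant on every family of parameters on which one exists.

**Remark 2 (the threshold).** At $S=S^*$, the theorem of CYZ asserts a bound of type (b), while their pseudocode selects $\gamma_V$. These choices are incompatible. Take $T=K^2$ and $V=K^{-1/2}$, so that $S^*=1$. For $S=1$ and large $K$, Proposition 1 shows that $\gamma_V$ incurs regret $\Omega(K^{3/2}\log^{2/3}K)$, whereas (b) has order $K^{3/2}\log^{1/2}K$. Algorithm 2 breaks the tie as their theorem does. If the tie is broken the other way, (a) applies.

## 4. Lower Bound

**Theorem 2.** *Suppose $T\ge K\ge2$ and $0\le V\le T/K$. Let $s=\min\{S,\max\{1,S^*\}\}$. Every policy $\pi$ satisfies $R^\pi(T;S,V)\ge\frac1{16}\sqrt{KsT}$. In particular,*

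$$R^\pi(T;S,V)\ge\begin{cases}\frac1{16}(KV)^{1/3}T^{2/3},&S\ge S^*,\\[4pt] \frac1{16}\sqrt{KST},&S\le S^*.\end{cases}$$

The proof is in Appendix B. We cut the horizon at the multiples of the real number $\Delta=T/s$. In each batch one random arm has an advantage of $\frac14\sqrt{K/\Delta}$. By AM–GM, every policy misses that arm with probability at least $1/4$ in every period. Summing over the periods gives the theorem.

The two regimes differ only in the value of $s$. In each of them, Theorems 1 and 2 agree up to constants and a power of $\log(KT)$.

## 5. Future Directions

CYZ ask whether the switch budget must be known in advance. M. Zhang (2026) has since obtained switching regret $\tilde O(\sqrt{KST})$ against an oblivious adversary for all $S$ simultaneously. That algorithm is considerably more involved than EXP3.S, and a comparably short proof of its guarantee would be useful. Our arguments also leave the logarithmic gap between Theorems 1 and 2 in place.

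## References

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1), 48–77.

Besbes, O., Y. Gur, and A. Zeevi (2019). Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards. *Stochastic Systems* 9(4), 319–337.

Bubeck, S. and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721.

Chen, N., S. Yang, and H. Zhang (2022). Bridging adversarial and nonstationary multi-armed bandit. arXiv:2201.01628.

Chen, Y., C.-W. Lee, H. Luo, and C.-Y. Wei (2019). A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *Conference on Learning Theory*.

Garivier, A., P. Ménard, and G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* 44(2). arXiv:1602.07182.

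Gerchinovitz, S., P. Ménard, and G. Stoltz (2020). Fano's inequality for random variables. *Statistical Science* 35(2).

Herbster, M. and M. K. Warmuth (1998). Tracking the best expert. *Machine Learning* 32, 151–178.

Lattimore, T. and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

Matusita, K. (1967). On the notion of affinity of several distributions and some of its applications. *Annals of the Institute of Statistical Mathematics* 19.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *Advances in Neural Information Processing Systems*, 3168–3176.

Slivkins, A. (2019). Introduction to multi-armed bandits. arXiv:1904.07272.

Suk, J. and S. Kpotufe (2022). Tracking most significant arm switches in bandits. *Conference on Learning Theory*.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

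Zhang, X. (2026). Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116.

## Appendix A. Proofs of Upper Bounds

**Lemma 1.** *For $\gamma\in(0,1)$ and every fixed $a\in[K]^T$, Algorithm 1 satisfies*

$$\sum_t\mu_{t,a_t}-\mathbb E\sum_tY_t\le\gamma T+\frac K\gamma\Big((H(a)-1)L+\log K+e\Big).\tag{2}$$

*Proof.* Put $\eta=\gamma/K$ and $x_{t,k}=\eta\hat X_{t,k}$, so that $\mathbb Ex_{t,k}=\eta\mu_{t,k}$. Since $p_{t,k}-\eta=(1-\gamma)w_{t,k}/W_t>0$, we have $0\le x_{t,k}<1$. On $[0,1)$, the inequality $1-x\le e^{-x}$ rearranges to $e^x-1\le x/(1-x)$. For the pulled arm $k=A_t$, this gives

$$w_{t,k}(e^{x_{t,k}}-1)\le\frac{w_{t,k}\,\eta Y_t}{p_{t,k}-\eta Y_t}\le\frac{w_{t,k}\,\eta Y_t}{p_{t,k}-\eta}=\frac{\eta Y_t}{1-\gamma}W_t.\tag{3}$$

All other arms have $x_{t,k}=0$. Summing (1) over the arms therefore yields

$$W_{t+1}\le W_t\Big(1+\frac{\eta Y_t}{1-\gamma}+\frac eT\Big).$$

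In the other direction, the first term of (1) gives $w_{t+1,k}\ge w_{t,k}e^{x_{t,k}}$. The second term gives $w_{t+1,j}\ge w_{t,k}e^{x_{t,k}}/(KT)$ for all $j$ and $k$. Following the sequence $a$ thus costs a factor $KT$ per switch, and

$$(KT)^{1-H(a)}\exp\Big(\sum_tx_{t,a_t}\Big)\le W_{T+1}\le K\exp\Big(e+\frac\eta{1-\gamma}\sum_tY_t\Big).$$

Take logarithms and expectations, and multiply by $(1-\gamma)/\eta\le K/\gamma$ to obtain

$$(1-\gamma)\sum_t\mu_{t,a_t}-\mathbb E\sum_tY_t\le\frac K\gamma\Big((H(a)-1)L+\log K+e\Big).$$

Adding $\gamma\sum_t\mu_{t,a_t}\le\gamma T$ proves (2). ∎

**Lemma 2.** *For $\mu\in\mathcal L(V)$ and $\gamma>0$, there is a sequence $a$ with $H(a)-1\le2V/\gamma$ and $\mu_{t,a_t}\ge\max_k\mu_{t,k}-\gamma$ for every $t$.*

*Proof.* Start with a best arm. In each later period keep the previous arm, unless it is now more than $\gamma$ below the best, in which case switch to a best arm. The gap of an arm is zero when it is adopted, and it grows by at most $2\max_k|\mu_{t+1,k}-\mu_{t,k}|$ from period $t$ to $t+1$. Each switch therefore requires variation greater than $\gamma/2$ since the previous adoption. ∎

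*Proof of Theorem 1.* (a) If $T\le\kappa U/c$, the bound $R\le T$ suffices. Otherwise $\gamma=\kappa U/T\in(0,1)$. Also $B\le U/c<T$, so $B^2=KT\log K$.

The sequence of Lemma 2 earns within $\gamma T$ of $\sum_t\max_k\mu_{t,k}$, which dominates the unified oracle. Applying (2) to this sequence gives

$$R\le2\gamma T+\frac{2KVL}{\gamma^2}+\frac{K(\log K+e)}\gamma.\tag{4}$$

Since $KVL=U^3/T^2$, $\gamma\ge U/T$ and $\log K+e\le5\log K$, we conclude that

$$R\le2\kappa U+2U+5B^2/U\le10c^{-2}U.$$

(b) If $\gamma<1$, apply (2) to the oracle's sequence to get $R\le\gamma T+K(SL+e)/\gamma=e\gamma T$. If $\gamma=1$, then $R\le T\le e\gamma T$ as well. Using $SL+e\le2SL$, we obtain

$$R\le e\sqrt{2/(e-1)}\,\sqrt{KSTL}\le3\sqrt{KSTL}.\qquad∎$$

*Proof of Proposition 1.* Let arm 1 always pay $1$ and let the other arms always pay $0$. This environment has no variation, and the oracle earns $T$. Keep the notation $\eta$ and $x_{t,k}$, noting that $x_{t,k}\in[0,1]$.

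Arm 1 always has the largest weight, so $q_t=w_{t,1}/W_t\ge1/K$ and $p_{t,1}\le q_t$. By (1),

$$w_{t+1,1}\le(1+e/T)\,w_{t,1}e^{x_{t,1}},\qquad W_{t+1}\ge(1+e/T)\,W_t.$$

Hence $q_{t+1}\le q_te^{x_{t,1}}\le q_t(1+2x_{t,1})$. Given the past, $x_{t,1}$ has mean $\eta$, so $\mathbb Eq_t\le e^{2\eta(t-1)}/K$. Whenever $t-1\le K\log K/(4\gamma)$, it follows that $\mathbb P(A_t=1)\le K^{-1/2}<3/4$. There are at least $\min\{T,K\log K/(4\gamma)\}$ such periods, and each contributes at least $1/4$ to the regret. ∎

## Appendix B. Proofs of Lower Bounds

**Lemma 3.** *Let $\Delta\ge K\ge2$ and $\theta=\frac12\sqrt{K/\Delta}$. Choose $J$ uniformly from $[K]$. Suppose rewards are Bernoulli, with mean $(1+\theta)/2$ for arm $J$ and mean $1/2$ for every other arm. Then every deterministic policy satisfies $\mathbb P(A_{n+1}=J)\le3/4$ for all integers $0\le n\le\Delta$.*

*Proof.* Encode the first $n$ rewards by the signs $z_i=2Y_i-1$. The string $z\in\{-1,1\}^n$ determines the arms $A_1(z),\dots,A_{n+1}(z)$. Consider the $K2^n$ positive numbers

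$$u(k,z)=3^{-\mathbb I(A_{n+1}(z)=k)}\prod_{i\le n:\ A_i(z)=k}(1+\theta z_i).$$

The product on the right, divided by $K2^n$, is the probability that $J=k$ and $z$ is observed. With $p=\mathbb P(A_{n+1}=J)$, the arithmetic mean of the numbers $u(k,z)$ is therefore

$$\mathbb E\big[3^{-\mathbb I(A_{n+1}=J)}\big]=1-\tfrac23p.$$

Each pull selects exactly one arm. Hence, whatever the policy,

$$\prod_{k=1}^Ku(k,z)=\frac13\prod_{i=1}^n(1+\theta z_i).\tag{5}$$

Each $z_i$ equals $1$ for half of the strings and $-1$ for the other half. The geometric mean of the numbers $u(k,z)$ is thus $3^{-1/K}(1-\theta^2)^{n/(2K)}$. By AM–GM,

$$1-\tfrac23p\ \ge\ 3^{-1/K}(1-\theta^2)^{n/(2K)}\ \ge\ \sqrt{\tfrac13(1-\theta^2)^{\Delta/K}}\ \ge\ \sqrt{\tfrac13\big(1-\theta^2\Delta/K\big)}\ =\ \tfrac12.$$

The second inequality uses $K\ge2$ and $n\le\Delta$. The third is Bernoulli's inequality with exponent $\Delta/K\ge1$. It follows that $p\le3/4$. ∎

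*Proof of Theorem 2.* The assumptions give $\max\{1,S^*\}\le T/K$, so $\Delta=T/s\ge K$. Take $\theta$ as in Lemma 3. Assign period $t$ to batch $\lceil t/\Delta\rceil$, which gives $\lceil s\rceil$ batches. For each batch $j$, draw an independent uniform arm $J_j$, and use the rewards of Lemma 3 with $J=J_j$ throughout that batch.

Every such instance respects both budgets. Since $\lceil s\rceil\le S$, the oracle can play the best arm in every period. If $s=1$, the means are constant. If $s>1$, then $s\le S^*$, and the variation is at most

$$(\lceil s\rceil-1)\frac\theta2\le\frac{s^{3/2}}4\sqrt{\frac KT}\le\frac V4.$$

Fix a period $t$ in batch $j$. Condition on the policy's random seed and on the history before that batch. The arm $J_j$ is still uniform, the policy is now deterministic, and fewer than $\Delta$ periods of the batch precede $t$. Lemma 3 therefore gives $\mathbb P(A_t\ne J_j)\ge1/4$.

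Each miss costs $\theta/2$. The regret averaged over the instances, and hence the worst-case regret, is at least

$$T\cdot\frac14\cdot\frac\theta2=\frac1{16}\sqrt{KsT}.$$

The two displayed cases follow from $s\ge\min\{S,S^*\}$ and $\sqrt{KS^*T}=(KV)^{1/3}T^{2/3}$. ∎
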